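# Error Thresholds of the Adaptive Conic Trust-Region Method for Nonlinear Least Squares Problems with Inexact Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how accurate the Jacobian must be for the adaptive conic trust-region method of Yang and Sun to converge. The method is taken with its PSB update, Steihaug's solver, its published parameters and an absolute definiteness tolerance in the radius. Function values are exact, the true gradient is Lipschitz continuous, the computed Jacobians are bounded, and the computed gradient has relative error at most $\epsilon$. In one variable, $\liminf\|\nabla f(x_k)\|=0$ is guaranteed if and only if $\epsilon\le(2^{1/3}+2^{-1/3})/2-1=0.0268\ldots$. In two or more variables, if the conjugate gradient tolerance is zero, no positive $\epsilon$ is safe. The iterates can converge to a nonstationary point of a strongly convex quadratic even though the relative errors tend to zero. In contrast, the quadratic version of the method tolerates $\epsilon=0.05$ in every dimension, and so does the conic method with one extra test on the horizon vector. No bound on the secant matrices is assumed.

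**Key words:** nonlinear least squares problems, trust region method, conic model, inexact Jacobian, global convergence

## 0 Introduction

The subject of this paper is the problem

$$\min_{x\in R^n} f(x)=\tfrac12\|r(x)\|^2,\qquad r:R^n\to R^m, \tag{1}$$

when the residuals are evaluated exactly but the Jacobian $J(x)$ is not. This happens when $J$ comes from finite differences or from a simplified model. At the iterate $x_k$ the method receives a matrix $J_k$ and forms $g_k=J_k^{\mathrm T}r(x_k)$. Following Carter [1], we measure the error by

$$\|g_k-\nabla f(x_k)\|\le\epsilon\|g_k\|. \tag{2}$$

Davidon [2] introduced the conic model

$$\phi_k(d)=f_k+\frac{g_k^{\mathrm T}d}{1+h_k^{\mathrm T}d}+\frac12\frac{d^{\mathrm T}B_kd}{(1+h_k^{\mathrm T}d)^2},\qquad f_k=f(x_k). \tag{3}$$

Its horizon vector $h_k$ lets it match both the function value and the gradient at the previous iterate. Sorensen [3] proved local superlinear convergence of a method of this kind, Di and Sun [4] added a trust region, and Han and Sheng [5] adapted the model to (1). Yang and Sun [6] combined a structured secant update of (3) with the adaptive radius of [7] and the solver of Steihaug [8]. Their analysis assumes exact derivatives and bounded sequences $\{B_k\}$ and $\{h_k\}$.

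For quadratic models with bounded Hessians, Carter [1] showed that large values of $\epsilon$ are harmless. See [9, 10] for later work on inexact evaluations. When the matrices are built from the erroneous gradients, however, their boundedness is the main difficulty, because a secant update divides the error by the step length. Noise-tolerant secant methods therefore lengthen the difference interval [11] or relax the secant equation [12]. The theory of unbounded model Hessians [13, 14] needs a growth estimate, which the usual argument does not supply under (2). A conic model has a further difficulty: it reads any disagreement between function values and gradients as curvature.

It is thus natural to ask which $\epsilon$ the conic method tolerates. We know of no earlier treatment of this question. For the method specified in section 1, and under Assumption 2.1, we prove the following.

1. For $n=1$ the exact threshold is
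$$\epsilon^*=\tfrac12\left(2^{1/3}+2^{-1/3}\right)-1=0.02681\ldots.$$
2. For $n\ge2$ and conjugate gradient tolerance $\xi=0$, no positive $\epsilon$ is tolerated. Failure can occur with relative errors $O(k^{-1/5})$, with every $B_k$ positive definite and every trial step accepted.
3. For a fixed tolerance $\xi>0$, the error $\epsilon=10^{-5}(\xi/\sqrt n)^3$ is tolerated. So solving the subproblem more accurately can destroy convergence.
4. The quadratic version tolerates $\epsilon=1/20$ for all $n$ and $\xi$, with an unmodified PSB update. So does the conic version if large horizon vectors are discarded.

Section 1 specifies the algorithm. Section 2 contains the convergence theorems and section 3 the counterexamples. Section 4 collects the conclusions.

## 1 The Algorithm

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Let $d_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The interpolation formulas of [6] can be written as

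$$\theta_k=\frac{f_k-f_{k+1}}{-g_k^{\mathrm T}d_k},\quad \sigma_k=\frac{g_{k+1}^{\mathrm T}d_k}{g_k^{\mathrm T}d_k},\quad \gamma_k=\begin{cases}\theta_k+\sqrt{\theta_k^2-\sigma_k},&\theta_k^2\ge\sigma_k,\\ 1,&\theta_k^2<\sigma_k,\end{cases} \tag{4}$$

$$h_{k+1}=\frac{(1-\gamma_k)g_k}{g_k^{\mathrm T}d_k},\qquad z_k=(2\gamma_k-1)g_{k+1}-\gamma_k^2g_k+(\gamma_k^2g_k^{\mathrm T}d_k-g_{k+1}^{\mathrm T}d_k)h_{k+1}. \tag{5}$$

With $\tilde y_k=z_k-J_{k+1}^{\mathrm T}J_{k+1}d_k$, the structured PSB update is

$$A_{k+1}=A_k+\frac{(\tilde y_k-A_kd_k)d_k^{\mathrm T}+d_k(\tilde y_k-A_kd_k)^{\mathrm T}}{\|d_k\|^2}-\frac{(\tilde y_k-A_kd_k)^{\mathrm T}d_k}{\|d_k\|^4}d_kd_k^{\mathrm T}. \tag{6}$$

The matrices of the model are

$$G_k=J_k^{\mathrm T}J_k+A_k,\qquad B_k=G_k+h_kg_k^{\mathrm T}+g_kh_k^{\mathrm T}. \tag{7}$$

Thus $G_{k+1}d_k=z_k$ and $h_{k+1}^{\mathrm T}d_k=1-\gamma_k$. Substitution gives two useful identities,

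$$B_{k+1}d_k=\gamma_k(g_{k+1}-\gamma_k^2g_k), \tag{8}$$

$$z_k=(2\gamma_k-1)y_k-(d_k^{\mathrm T}y_k)h_{k+1}-(\gamma_k-1)^2(\gamma_k+2)g_k. \tag{9}$$

In the variable $w=d/(1+h_k^{\mathrm T}d)$ the subproblem is

$$\max\ \mathrm{pred}(w)=-g_k^{\mathrm T}w-\tfrac12w^{\mathrm T}B_kw\qquad\text{s.t. }\|w\|\le\Delta. \tag{10}$$

After $p$ rejections at $x_k$ the radius is

$$\Delta=\min\left\{4^{-p}\nu_k\|g_k\|,\ \frac{\alpha}{\|h_k\|}\right\},\qquad \nu_k\ge\frac1{\max\{\lambda_{\min}(B_k),\mu\}}. \tag{11}$$

Any finite $\nu_k$ satisfying this inequality is allowed. We call $\alpha/\|h_k\|$ the *cap*; it is $+\infty$ when $h_k=0$.

Steihaug's method applies conjugate gradients to (10), starting from $w=0$. It stops at the boundary, follows a direction of nonpositive curvature to the boundary, and otherwise stops when $\|g_k+B_kw\|\le\xi\|g_k\|$.

**Algorithm 1.1**

Step 0. Choose $x_0$, $\alpha\in[1/2,1)$, $\mu\in(0,1/2]$ and $\xi\in[0,1)$. Put $h_0=0$, $A_0=0$, $k=0$, and obtain $J_0$ and $g_0$.

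Step 1. Stop if $g_k=0$. Otherwise form $B_k$ by (7) and put $p=0$.

Step 2. Apply Steihaug's method to (10)–(11) to get $w_k$. Put $d_k=w_k/(1-h_k^{\mathrm T}w_k)$.

Step 3. If $f_k-f(x_k+d_k)<0.1\,\mathrm{pred}(w_k)$, increase $p$ by one and return to Step 2.

Step 4. Put $x_{k+1}=x_k+d_k$ and obtain $J_{k+1}$ and $g_{k+1}$. Apply (4)–(6), increase $k$ by one and return to Step 1.

**Remark 1.2** The constants $0.1$ and $1/4$ are those used in [6], where $\alpha=1-10^{-8}$. Formula (11) fixes two conventions. First, the cap is applied whenever $\|h_k\|\Delta$ would exceed $\alpha$, whereas [6] applies it when this product would reach $1$.

Second, [6] takes $\nu_k=\|\hat B_k^{-1}\|$ for a positive definite modification $\hat B_k$ of $B_k$. Our inequality holds if $B_k$ is left unchanged when $\lambda_{\min}(B_k)\ge\mu$, and is otherwise shifted to have least eigenvalue $\mu$. The factorization of Schnabel and Eskow [15], cited in [6], uses a tolerance relative to the size of $B_k$ and need not satisfy (11). Our theorems are asserted under (11).

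**Remark 1.3** We also study two variants. The *quadratic variant* always uses $\gamma_k=1$, so that $h_k=0$ and $z_k=y_k$. The *safeguarded variant* replaces $\gamma_k$ by $1$ whenever (4)–(5) would violate

$$\|h_{k+1}\|\,\|d_k\|\le 1/40. \tag{12}$$

The next lemma records consequences of the classical conjugate gradient identities. The index $k$ is omitted.

**Lemma 1.4** Let $w$ be Steihaug's step, $e=-g/\|g\|$ and $b=e^{\mathrm T}Be$.

(i) $\mathrm{pred}(w)\ge-\frac12g^{\mathrm T}w\ge\frac12\|g\|\min\{\Delta,\|g\|/\|B\|\}$.

(ii) If $b\Delta<\|g\|$, then $w=\Delta e$. Otherwise $e^{\mathrm T}Bw=\|g\|$.

(iii) $-g^{\mathrm T}w\ge(\xi/\sqrt n)\|g\|\|w\|$.

(iv) Let $\lambda_{\min}(B)\ge\mu$, let $\xi=0$ or $n=1$, and put $w^N=-B^{-1}g$. If $\|h\|\|w^N\|\le\alpha$, the first trial is $w^N$. Otherwise the first radius is the cap.

**Proof** We have $w=\sum_jt_j\pi_j$, with at most $n$ terms. The directions $\pi_j$ are $B$-conjugate, the residuals $u_0=g,u_1,\ldots$ are orthogonal, and

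$$\pi_j=-\|u_j\|^2\sum_{i\le j}\frac{u_i}{\|u_i\|^2},\qquad t_j\ge0,\qquad t_j\pi_j^{\mathrm T}B\pi_j\le\|u_j\|^2=-g^{\mathrm T}\pi_j.$$

Hence $w^{\mathrm T}Bw\le-g^{\mathrm T}w$, which is the first inequality in (i). The term $j=0$ gives the second.

If $b\Delta<\|g\|$, the first segment ends on the boundary. Otherwise $t_0\pi_0=\|g\|e/b$, and conjugacy gives (ii).

Every residual used has norm greater than $\xi\|g\|$. Therefore

$$-g^{\mathrm T}\pi_j/\|\pi_j\|=\Big(\sum_{i\le j}\|u_i\|^{-2}\Big)^{-1/2}\ge\xi\|g\|/\sqrt n,$$

and the triangle inequality gives (iii).

In (iv) we have $\nu\|g\|\ge\|w^N\|$. The claim follows because the norms of the conjugate gradient iterates increase [8]. □

## 2 Convergence Property

Nothing is assumed about $A_k$, $B_k$ or $h_k$ beyond what the individual statements say.

**Assumption 2.1** (i) $\nabla f$ is Lipschitz continuous on $R^n$ with constant $L>0$. (ii) The computed Jacobians $J_k$ are bounded and (2) holds for all $k$.

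We say that a method *tolerates* $\epsilon$ in dimension $n$ if every run satisfying Assumption 2.1 either stops at a stationary point or has $\liminf\|\nabla f(x_k)\|=0$. Since $\|\nabla f(x_k)\|\le(1+\epsilon)\|g_k\|$, it suffices to prove $\liminf\|g_k\|=0$ for infinite runs.

We first show that an accepted step can be short only if $h_k$ is large or $G_k$ is large along that very step.

**Lemma 2.2** Let Assumption 2.1 hold with $\epsilon\le1/20$. In Algorithm 1.1 and in both variants, each iteration has finitely many rejections, and the accepted step satisfies

$$\frac{\|g_k\|}{\|w_k\|}\le4\frac{\|G_kd_k\|}{\|d_k\|}+8\|h_k\|\|g_k\|+\max\{\mu,6L\}. \tag{13}$$

**Proof** Use the notation of Lemma 1.4. Suppose that a radius satisfies

$$|b|\Delta<\|g\|,\qquad\|h\|\Delta\le\tfrac12,\qquad L\Delta\le0.7\|g\|. \tag{14}$$

Then $w=\Delta e$ and $d=\ell e$ with $2\Delta/3\le\ell\le2\Delta$. The actual decrease is at least

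$$0.95\|g\|\ell-L\ell^2/2\ge\|g\|\ell/4\ge\|g\|\Delta/6,$$

while $\mathrm{pred}(w)\le1.5\|g\|\Delta$. So the step is accepted. This proves the first claim.

Now let $w$ be the accepted step. By (7), $\|Bw\|\le\|Gw\|+2\|h\|\|g\|\|w\|$. Hence (13) holds if $\|Bw\|\ge\|g\|/4$. It also holds if $\|h\|\|w\|\ge1/8$.

In the remaining case Lemma 1.4(ii) gives $w=\Delta e$, and so $4|b|\Delta<\|g\|$ and $4\|h\|\Delta<1/2$. In particular, $4\Delta$ is below the cap. If $p=0$, then $\nu b<1$. Since $b\ge\lambda_{\min}(B)$, (11) forces $\nu\ge1/\mu$, and $\|g\|/\|w\|\le\mu$. If $p\ge1$, the radius $4\Delta$ was rejected although it satisfies the first two conditions in (14). Thus $4L\Delta>0.7\|g\|$, and $\|g\|/\|w\|<6L$. □

The next proof uses the Frobenius norm estimate for the PSB update of Broyden, Dennis and Moré [16], and Powell's observation [13] that slow growth of $B_k$ is enough for convergence. The additional point is that, by Lemma 2.2, a short step removes more from the model than the gradient errors put back.

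**Theorem 2.3** Let Assumption 2.1 hold with $\epsilon\le1/20$. Consider an infinite run of Algorithm 1.1, or of either variant, in which (12) holds for all large $k$. Then

$$\|B_k\|=O(\sqrt k),\qquad\sum_k\frac{\|g_k\|^2}{\sqrt{k+1}}<\infty.$$

In particular, $\liminf\|g_k\|=0$.

**Proof** Let $C$ denote constants independent of $k$, and take $k$ large. We omit the index $k$ and write $+$ for $k+1$. Put $\delta=\|d\|$, $X=\|g\|/\delta$ and

$$\Phi=\|A\|_F^2+16\|h\|^2\|g\|^2,$$

$$Y=\Big(\frac{\|Ad\|^2}{\delta^2}+16\|h\|^2\|g\|^2\Big)^{1/2},\qquad Z=\Big(\frac{2\|\tilde y\|^2}{\delta^2}+16\|h_+\|^2\|g_+\|^2\Big)^{1/2}.$$

With $P=I-dd^{\mathrm T}/\delta^2$, formula (6) gives $PA_+P=PAP$ and $A_+d=\tilde y$. Hence $\|A_+\|_F^2\le\|PAP\|_F^2+2\|\tilde y\|^2/\delta^2$. Also $\|PAP\|_F^2\le\|A\|_F^2-\|Ad\|^2/\delta^2$. Therefore

$$\Phi_+\le\Phi-Y^2+Z^2. \tag{15}$$

By (2), $\|y\|\le L\delta+\epsilon(2\|g\|+\|y\|)$. Thus

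$$\|y\|/\delta\le\tfrac2{19}X+C,\qquad\|g_+\|/\delta\le\tfrac{21}{19}X+C.$$

By (12), $|\gamma-1|=|h_+^{\mathrm T}d|\le1/40$, so (9) gives $\|z\|\le1.075\|y\|+0.0019\|g\|$. It follows that

$$\|\tilde y\|/\delta\le0.116X+C,\qquad4\|h_+\|\|g_+\|\le0.111X+C.$$

Since $2(0.116)^2+(0.111)^2<0.04$, we obtain $Z\le0.2X+C$.

On the other hand, $1/\delta\le1/\|w\|+\|h\|$. So (13) and the Cauchy–Schwarz inequality give

$$X\le4\|Ad\|/\delta+9\|h\|\|g\|+C\le\sqrt{16+81/16}\;Y+C\le4.6Y+C.$$

Hence $Z\le0.92Y+C$, and (15) yields $\Phi_+\le\Phi+C$.

Consequently $\|A_k\|$, $\|h_k\|\|g_k\|$ and $\|B_k\|$ are $O(\sqrt k)$. By (13), so is $\|g_k\|/\|w_k\|$. Step 3 and Lemma 1.4(i) now give

$$f_k-f_{k+1}\ge\frac{\|g_k\|^2}{C\sqrt{k+1}}.$$

Summing and using $f\ge0$ completes the proof. □

**Corollary 2.4** (i) The quadratic and safeguarded variants tolerate $\epsilon=1/20$ for all $n$ and $\xi$.

(ii) If $\xi>0$, Algorithm 1.1 tolerates $\epsilon=10^{-5}(\xi/\sqrt n)^3$.

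**Proof** Part (i) is immediate. For (ii), put $\chi=\xi/\sqrt n$ and $u=10^{-5}\chi^2$, and suppose that $\inf\|g_k\|>0$. By Lemma 1.4,

$$f_k-f_{k+1}\ge0.05\chi\|g_k\|\|w_k\|,\qquad-g_k^{\mathrm T}d_k\ge\chi\|g_k\|\|d_k\|.$$

Since $\|d_k\|\le\|w_k\|/(1-\alpha)$, we have $d_k\to0$. Thus (2) gives

$$|\theta_k-1|\le\frac\epsilon\chi+o(1),\qquad|\sigma_k-1|\le\frac{2\epsilon}{(1-\epsilon)\chi}+o(1).$$

Both quantities are eventually at most $3u$. Then $|\gamma_k-1|\le3u+\sqrt{10u}<\chi/40$. As $\|h_{k+1}\|\|d_k\|\le|\gamma_k-1|/\chi$, condition (12) holds for all large $k$. Theorem 2.3 gives a contradiction. □

We turn to one variable. Put $\Gamma(T)=T+\sqrt{T^2-1}$ for $T\ge1$, so that $\Gamma(1+\epsilon^*)=2^{1/3}$.

**Theorem 2.5** For $n=1$, Algorithm 1.1 tolerates $\epsilon=\epsilon^*$.

**Proof** Suppose that $\inf|g_k|>0$. Lemma 1.4(i) gives $f_k-f_{k+1}\ge0.05|g_k||w_k|$. Hence $\sum|w_k|$ and $\sum|d_k|$ are finite, and $x_k$ converges to a point where $f'\ne0$. After a reflection we may assume that $g_k<0$ and $d_k>0$ for all large $k$. Only large $k$ are considered below.

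Put $\theta_k'=(f_k-f_{k+1})/(|g_{k+1}|d_k)$, so that $\sigma_k=\theta_k/\theta_k'$. By (2), both $\theta_k$ and $\theta_k'$ lie in $[0.97,T_k]$, where $T_k=1+\epsilon^*+Cd_k$. If $\theta_k^2\ge\sigma_k$, then

$$\gamma_k=\theta_k\Big(1+\sqrt{1-\tfrac1{\theta_k\theta_k'}}\Big)\le\Gamma(T_k),\qquad\frac{\gamma_k^3}{\sigma_k}=\theta_k^2\theta_k'\Big(1+\sqrt{1-\tfrac1{\theta_k\theta_k'}}\Big)^3\le\Gamma(T_k)^3.$$

Otherwise $\gamma_k=1$ and $1/\sigma_k<2$. In both cases

$$|\gamma_k-1|\le0.27,\qquad\gamma_k^3/\sigma_k\le2+C'd_k. \tag{16}$$

Write $w=w_{k+1}$, $B=B_{k+1}$ and $a=|g_{k+1}|$. From (5) and (8),

$$B=\frac{\gamma_ka}{d_k}\Big(\frac{\gamma_k^2}{\sigma_k}-1\Big),\qquad\frac{d_k}{d_{k+1}}=\frac{d_k}w+\gamma_k-1. \tag{17}$$

If $Bw=a$, then $d_k/d_{k+1}=\gamma_k^3/\sigma_k-1\le1+C'd_k$. Otherwise Lemma 1.4(ii) gives $w=\Delta$ and $B\Delta<a$, and there are three cases.

(a) The radius is the cap. Then $d_k/d_{k+1}\le|\gamma_k-1|(1/\alpha+1)<1$.

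(b) The radius is below the cap and $p=0$. Then $\nu_{k+1}B<1$, so $w\ge a/\mu$. This is impossible because $w\to0$.

(c) The radius is below the cap and $p\ge1$. Then a trial $w'\le4w$ was rejected. Its step $d'$ is at least $w'/2$ and tends to zero with $k$, so its actual decrease is at least $0.9ad'\ge0.45aw'$. Rejection forces $\mathrm{pred}(w')>4.5aw'$, that is, $-Bw'>7a$. By (4) and (17), $B<0$ is possible only if $\theta_k^2<\sigma_k$. In that case $h_{k+1}=0$ and $-B<a/d_k$. Hence $d_{k+1}=w\ge w'/4>d_k$.

Thus $1/d_{k+1}\le1/d_k+C'$ for all large $k$. This contradicts $\sum d_k<\infty$. □

## 3 Nonconvergence Results

Both counterexamples use residuals of the form

$$r(x)=\big(x-x^*,\ R_1\cos x^{(1)},\ R_1\sin x^{(1)},\ \ldots,\ R_n\cos x^{(n)},\ R_n\sin x^{(n)}\big), \tag{18}$$

where $x^{(i)}$ are the coordinates of $x$. Here

$$f(x)=\tfrac12\|x-x^*\|^2+\text{const},\qquad J(x)^{\mathrm T}J(x)=\mathrm{diag}(1+R_i^2).$$

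The first example shows that Theorem 2.5 is sharp. Its only error is a constant factor in the Jacobian.

**Theorem 3.1** Let $n=1$, $x^*=0$, $1+\epsilon^*<T\le2$ and $J_k=J(x_k)/T$, so that Assumption 2.1 holds with $\epsilon=T-1$. If $R_1$ is large enough, then from every $x_0\ne0$ Algorithm 1.1 converges to a nonstationary point, whereas the quadratic variant reaches the minimizer in two steps.

**Proof** We have $g_k=x_k/T$. Write $d_k=-q_kx_k$. For large $R_1$ the first trial has $q_0=T/(1+R_1^2)$ and is accepted. Direct calculation gives

$$\theta_k=T(1-q_k/2),\qquad\sigma_k=1-q_k,\qquad B_{k+1}=\frac{\gamma_k(\gamma_k^2-\sigma_k)}{Tq_k}.$$

The trial $w^N=-g_{k+1}/B_{k+1}$ would give

$$|h_{k+1}w^N|=\frac{|\gamma_k-1|\sigma_k}{\gamma_k(\gamma_k^2-\sigma_k)},\qquad q_{k+1}=\frac{q_k}{\gamma_k^3-\sigma_k}.$$

All these quantities are functions of $q_k$ alone. As $q_k\downarrow0$, we have $\gamma_k\to\Gamma=\Gamma(T)>2^{1/3}$, and therefore

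$$B_{k+1}\to\infty,\qquad|h_{k+1}w^N|\to\frac1{\Gamma(\Gamma+1)}<\frac12,\qquad\frac{q_{k+1}}{q_k}\to\frac1{\Gamma^3-1}<1.$$

For small $q_k$, Lemma 1.4(iv) shows that $w^N$ is the first trial. It is accepted, because the ratio of actual to predicted decrease is $2\theta_{k+1}|d_{k+1}/w^N|\ge\frac43\theta_{k+1}$.

So there are $\bar q\in(0,1)$ and $\lambda<1$ such that $0<q_k\le\bar q$ implies $0<q_{k+1}\le\lambda q_k$. Choose $R_1$ with $q_0\le\bar q$. Then $x_k\to x_0\prod_k(1-q_k)\ne0$.

In the quadratic variant $B_1=1/T\ge\mu$. Its second trial is $-x_1$, which is accepted with ratio $T$. □

In two variables we use a cycle of four steps. One step is almost orthogonal to the computed gradient, which makes $\gamma_k$ large and adds a large off-diagonal entry to $G_k$. The next two steps remove that entry but leave a gain on the diagonal.

For the next lemma let $n=2$ and $\xi=0$, let $f$ come from (18), and suppose that $J_k^{\mathrm T}J_k$ is independent of $k$. Then (6) holds with $G$ and $z$ in place of $A$ and $\tilde y$. We prescribe the vectors $g_k$ directly; matching Jacobians are supplied in Theorem 3.3.

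We say that an iterate is in *position* $(\beta,M,s)$ if, in some orthonormal basis,

$$\nabla f(x)=-s\binom1\beta,\quad g=-s\binom\kappa t,\quad h=0,\quad G=s\,\mathrm{diag}\Big(M,\frac{\beta^4t^3M}{128}\Big), \tag{19}$$

where $|\kappa-1|\le\beta$ and $1.5\beta\le t\le3\beta$.

The constants in $O(\cdot)$ below are absolute. We write $a\approx b$ for $a=b(1+O(\beta))$, and $a\asymp b$ if $a/b$ lies between two positive absolute constants.

**Lemma 3.2** Let $\beta>0$ be small enough, $M\ge\beta^{-13}$ and $1/2\le s\le2$. From position $(\beta,M,s)$, the next four gradients can be chosen with relative errors $O(\beta)$ so that the following hold.

(i) The four matrices $B$ used are positive definite. The four steps are accepted at the first trial and have length $O(\beta^7)$.

(ii) The fourth step leads to a position $(\beta',M',s')$ with

$$\beta'=\beta-\beta^6+O(\beta^7),\qquad M'\ge(1+\beta^4/16)M. \tag{20}$$

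**Proof** Number the iterates $0,\ldots,4$ and work in the basis $e_1,e_2$ of (19). Divide $f$, $g$ and $G$ by $s$. This does not change $\gamma$, $h$, the conjugate gradient path or the acceptance test. Put $t_0=t$ and choose $g_i=-(1,t_i)^{\mathrm T}$ for $i=1,2,3$, where

$$t_1=\beta^2,\qquad t_2=8\alpha\beta,\qquad t_3\in[1.5\beta,3\beta].$$

We shall verify for each $i\le3$ in turn that $\lambda_{\min}(B_i)$ is at least a constant multiple of $\beta^7M\ge\beta^{-6}$, so that Lemma 1.4(iv) applies. We shall also verify that the first trial satisfies

$$d_i=\ell_i(\psi_i,1)^{\mathrm T},\qquad0<\ell_i=O(\beta^7),\qquad\psi_i=O(\beta t_i),\qquad h_i^{\mathrm T}w_i=O(\beta). \tag{21}$$

Given this, the true gradient along the step is $-(1,\beta)^{\mathrm T}+O(\beta^7)$, so the actual decrease is $\approx\beta\ell_i$. Also $\mathrm{pred}(w_i)\le-g_i^{\mathrm T}w_i\approx t_i\ell_i\le8\beta\ell_i$. Hence the step is accepted and $\theta_i\approx\beta/t_i$.

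Two consequences of (6) and (8) will be used:

$$|(G_{i+1}-G_i)_{11}|\le3|\psi_i|\big(\|z_i\|/\ell_i+\|G_i\|\big), \tag{22}$$

$$B_{i+1}e_2=\gamma_i(g_{i+1}-\gamma_i^2g_i)/\ell_i-\psi_iB_{i+1}e_1. \tag{23}$$

*Iteration 0.* We have $d_0=-G_0^{-1}g_0$, so

$$\ell_0=\frac{128}{\beta^4t^2M}\asymp\frac1{\beta^6M},\qquad\psi_0=O(\beta^6).$$

Since $\sigma_0=O(\beta)$, we get $\gamma_0\approx2\beta/t$. Then $h_1=O(\beta^5M)$, and $z_0=O(1)$ by (9). By (6) and (22), $\|G_1\|=O(M)$ and $(G_1)_{11}=M(1+O(\beta^6))$. Formulas (7) and (23) give

$$(B_1)_{11}\approx M,\qquad(B_1)_{12}=O(\beta^6M),\qquad(B_1)_{22}\approx\gamma_0^3t/\ell_0\asymp\beta^7M.$$

*Iteration 1.* The matrix $B_1$ is thus positive definite. The components of $w^N=B_1^{-1}(1,\beta^2)^{\mathrm T}$ are

$$w^{(1)}\approx\frac1M,\qquad w^{(2)}\approx\frac{\beta^2\ell_0}{\gamma_0^3t}\approx\frac{16}{\beta^5M}.$$

Moreover,

$$\|h_1\|\|w^N\|=\frac{|2\beta-t|}{8\beta}+O(\beta)\le\frac18+O(\beta)<\alpha.$$

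So $w_1=w^N$. Since $h_1$ is parallel to $(\kappa,t)^{\mathrm T}$, we have $h_1^{\mathrm T}w_1=O(\beta)$. Hence $\ell_1\approx16/(\beta^5M)$ and $\psi_1=O(\beta^5)$.

Now $\theta_1\approx1/\beta$ and $\sigma_1=O(1/\beta)$, so $\gamma_1\approx2/\beta$. The vector $h_2$ is parallel to $(1,\beta^2)^{\mathrm T}$, and $\|h_2\|\approx\beta^2M/8$. By (9), $z_1=O(\beta^{-3})$. Formulas (22), (7) and (23) give

$$(B_2)_{11}\approx M,\qquad(B_2)_{12}\approx\tfrac12\beta^2M,\qquad(B_2)_{22}\approx\tfrac12\beta^4M,$$

$$(G_2)_{11}=M(1+O(\beta^5)),\qquad(G_2)_{12}\approx\tfrac12\beta^2M,\qquad(G_2)_{22}=O(\beta^4M). \tag{24}$$

*Iteration 2.* We have $\det B_2\approx\beta^4M^2/4$, so $B_2$ is positive definite. Put

$$\rho=\frac{\beta^2}{8\alpha},\qquad\omega=\frac{\beta^2}2-\rho.$$

Both numbers are $\asymp\beta^2$. The second component of $w^N=-B_2^{-1}g_2$ is $\asymp1/(\beta^3M)$, while the cap is $\approx1/(\rho M)$. So the radius $\Delta$ is the cap.

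The first conjugate gradient iterate $w^C$ is a positive multiple of $(1,t_2)^{\mathrm T}$ of length $\approx1/M$. It lies inside the region, so $w=w_2$ is the boundary point of the segment from $w^C$ to $w^N$. At both ends of this segment the second component is positive, and the first component of the product with $B_2$ is $\approx1$. Hence $w^{(2)}>0$ and

$$(B_2)_{11}w^{(1)}+(B_2)_{12}w^{(2)}\approx1.$$

It follows that $w^{(1)}=O(1/M)$, $w^{(2)}\approx\Delta$ and $h_2^{\mathrm T}w=O(\beta^2)$. Therefore

$$\ell_2\approx\frac1{\rho M},\qquad\psi_2=\rho-\tfrac12\beta^2+O(\beta^3)\approx-\omega.$$

For every admissible $t_3$ we have $\theta_2^2/\sigma_2\approx\beta^2/(t_2t_3)\le1/6$. So $\gamma_2=1$, $h_3=0$ and $G_3d_2=(t_2-t_3)e_2$. With $v=(1,-\psi_2)^{\mathrm T}$, which is orthogonal to $d_2$, this means

$$B_3=G_3=Nvv^{\mathrm T}+\frac{t_2-t_3}{\ell_2}e_2e_2^{\mathrm T}$$

for some number $N$. By (6), $v^{\mathrm T}G_3v=v^{\mathrm T}G_2v$. Using (24), this reads

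$$N(1+\psi_2^2)^2+O(\beta^7M)=M\big(1+\omega\beta^2+O(\beta^5)\big).$$

Consequently

$$N=M\big(1+2\omega\rho+O(\beta^5)\big),\qquad2\omega\rho=\frac{4\alpha-1}{32\alpha^2}\beta^4\ge\frac3{32}\beta^4. \tag{25}$$

*Iteration 3.* Since $t_2-t_3\ge\beta$, the matrix $B_3$ is positive definite, with least eigenvalue $\asymp\beta^3M$. Solving $B_3d_3=(1,t_3)^{\mathrm T}$ gives

$$\ell_3=\ell_2\frac{t_3+\psi_2}{t_2-t_3}\asymp\frac1{\beta^2M},\qquad\psi_3=\psi_2+\frac1{N\ell_3}=\beta^2\Big(\frac\beta{t_3}-\frac12\Big)+O(\beta^3).$$

The number $\psi_3$ depends continuously on $t_3\in[1.5\beta,3\beta]$. By the intermediate value theorem we can choose $t_3$ with $\psi_3=-\beta^6$, and then $t_3\approx2\beta$. This completes the verification of (21) and of (i).

*The new position.* Take the orthonormal basis

$$e_1'=\frac{(1,-\psi_3)^{\mathrm T}}{\sqrt{1+\psi_3^2}},\qquad e_2'=\frac{d_3}{\|d_3\|}.$$

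In this basis $\nabla f(x_4)=-s'(1,\beta')^{\mathrm T}$ and $g_3=-s'(\kappa',\bar t)^{\mathrm T}$. Here $s'$ and $\kappa'$ are $1+O(\beta^7)$, $\beta'$ is as in (20), and $\bar t\approx2\beta$.

Choose $g_4=-s'(\kappa',t')^{\mathrm T}$ with $t'\in[\bar t/2,\bar t]$. Then $\sigma_3=t'/\bar t\ge1/2$ and $\theta_3^2\approx1/4$, so $\gamma_3=1$ and $h_4=0$. Since $y_3$ is parallel to $d_3$, in the new basis

$$G_4=s'\,\mathrm{diag}\Big(M',\frac{\bar t-t'}{\|d_3\|}\Big),\qquad s'M'=e_1'^{\mathrm T}G_3e_1'=N(1+O(\beta^8)).$$

The number $M'$ does not depend on $t'$, and it satisfies (20) by (25). It remains to solve

$$\bar t-t'=\|d_3\|\,\beta'^4t'^3M'/128.$$

The right side is positive and $O(\beta^5)$ on $[\bar t/2,\bar t]$. So there is a solution, and it has $t'=\bar t-O(\beta^5)\approx2\beta'$. Thus $x_4$ satisfies (19). All four chosen gradients differ from the true ones by $O(\beta)$. □

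**Theorem 3.3** Let $n\ge2$, $\xi=0$ and $\epsilon>0$. There are a problem (18), a starting point and bounded computed Jacobians for which Algorithm 1.1 behaves as follows.

(i) The relative errors $\|g_k-\nabla f(x_k)\|/\|g_k\|$ and $\|J_k-J(x_k)\|/\|J(x_k)\|$ are at most $\epsilon$ and are $O(k^{-1/5})$. The matrices $J_k^{\mathrm T}J_k$ are exact.

(ii) Every $B_k$ is positive definite and no step is rejected.

(iii) The iterates converge to a point $\bar x$ with $\|\nabla f(\bar x)\|\ge1/2$.

**Proof** First let $n=2$. For a small $\beta_0$ take

$$x_0=0,\quad x^*=(1,\beta_0)^{\mathrm T},\quad g_0=-(1,2\beta_0)^{\mathrm T},\quad1+R_1^2=\beta_0^{-13},\quad1+R_2^2=\beta_0^{-6}/16.$$

Since $A_0=0$ and $h_0=0$, this is position $(\beta_0,\beta_0^{-13},1)$.

Apply Lemma 3.2 repeatedly, and let $(\beta_j,M_j,s_j)$ be the position of $x_{4j}$. We check by induction that its hypotheses persist. By (20),

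$$\tfrac12\beta_j^6\le\beta_j-\beta_{j+1}\le2\beta_j^6,$$

$$M_{j+1}\beta_{j+1}^{13}\ge(1+\beta_j^4/16)(1-2\beta_j^5)^{13}M_j\beta_j^{13}\ge1.$$

The total distance travelled is $O(\sum\beta_j^7)=O\big(\beta_0\sum(\beta_j-\beta_{j+1})\big)=O(\beta_0^2)$. Hence $s_j=\|\nabla f(x_{4j})\|/\sqrt{1+\beta_j^2}=1+O(\beta_0^2)$. So the construction continues for ever, and (ii) and (iii) follow.

Furthermore $\beta_{j+1}^{-5}\ge\beta_j^{-5}+5/2$. Thus $\beta_j\le\beta_0$ and $\beta_j=O(j^{-1/5})$. For small $\beta_0$ this gives the claim on the gradients in (i).

We now supply the Jacobians. Write $r=r(x_k)$ and $J=J(x_k)$, and let $\Pi$ be the orthogonal projector onto the range of $J$. Since $J^{\mathrm T}J\succeq I$, the vectors

$$\Pi r=J(J^{\mathrm T}J)^{-1}\nabla f(x_k),\qquad a=J(J^{\mathrm T}J)^{-1}g_k$$

have norms at most $3$ and differ by at most $\|g_k-\nabla f(x_k)\|$. Also $\|r\|\ge R_1\ge6$. So there is $\lambda>0$ such that $r'=a+\lambda(I-\Pi)r$ has norm $\|r\|$. The function $\tau\mapsto\sqrt{\|r\|^2-\tau^2}$ has Lipschitz constant at most $1$ on $[0,3]$, and therefore $\|r'-r\|\le2\|g_k-\nabla f(x_k)\|$.

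Let $Q$ be the plane rotation taking $r$ to $r'$, and put $J_k=Q^{\mathrm T}J$. Then

$$J_k^{\mathrm T}r=g_k,\qquad J_k^{\mathrm T}J_k=J^{\mathrm T}J,\qquad\frac{\|J_k-J\|}{\|J\|}\le\frac{\|r'-r\|}{\|r\|}\le\tfrac13\|g_k-\nabla f(x_k)\|.$$

This proves (i).

For $n>2$, take $R_i=0$ for $i>2$, and let the extra coordinates of $x_0$, $x^*$ and $g_k$ vanish. Each $B_k$ acquires an identity block, and the steps are unchanged. □

## 4 Conclusions

Matching an extra function value makes the conic model more sensitive to Jacobian errors than the quadratic one. Under Assumption 2.1, Algorithm 1.1 has the exact threshold $\epsilon^*=0.0268\ldots$ in one variable. In two or more variables it tolerates some positive error if and only if the conjugate gradient tolerance is positive. Test (12), which needs no extra evaluations, gives a tolerance of $0.05$ in every dimension. The counterexamples do not conflict with the theorems of [6], which concern exact derivatives and bounded models.

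The constants in Corollary 2.4 are not claimed to be optimal. We have not settled whether the unsafeguarded method always converges when $n\ge2$, $\xi=0$ and the derivatives are exact.
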